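# Exact Limits of Two-Step and Multi-Step Inertia for a Viscosity Algorithm on Least-Squares Bilevel Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much the two-step inertial viscosity algorithm of Wattanataweekul, Janngam and Suantai can gain from its inertial coefficients on least-squares inner problems. The algorithm starts at rest, with step size $1/L$ and a constant averaging weight $\beta$. We allow $k$ inertial terms with arbitrary, even adaptive, coefficients. For initial distance one, the best worst-case inner error after $N$ iterations is asymptotic to
$$\frac{(k+1)^2}{k(k+2)}\cdot\frac{L}{8(1+\beta)N^2}.$$
In this setting the second inertial term is therefore worth exactly the factor $32/27$, and no finite number of terms reaches the Chebyshev constant. We also find the optimal linear rate for every condition number, and the optimal rates of one-step and two-step inertial Douglas–Rachford iterations for two subspaces. The optimal coefficients that we construct depend on $N$.

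**Keywords:** convex bilevel optimization; two-step inertia; lower bounds; incomplete polynomials; image restoration.

**MSC:** 90C25; 65K10; 41A10

## 1. Introduction

A simple bilevel problem asks for the solution $x^*$ of
$$\min_{x\in S_*}\omega(x),\qquad S_*=\operatorname{argmin}\{\psi_1+\psi_2\}.\tag{1}$$
Here $\omega$ is $\sigma$-strongly convex with $L_\omega$-Lipschitz gradient, $\psi_1$ is convex with $L$-Lipschitz gradient, and $\psi_2$ is proper, convex and lower semicontinuous. For $0<c<2/L$ and $0<s<2/(L_\omega+\sigma)$, put
$$T=\operatorname{prox}_{c\psi_2}(I-c\nabla\psi_1),\qquad F=I-s\nabla\omega .$$
Then $T$ is nonexpansive and $F$ is a contraction. Sabach and Shtern [1] solved (1) by averaging these two mappings, and Shehu et al. [2] added an inertial term.

In 2023, building on Jailoka et al. [3], Wattanataweekul, Janngam and Suantai [4] proposed the method TIFB-BiGM. With a constant step size it reads
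$$\begin{cases}
w_n=x_n+\vartheta_n(x_n-x_{n-1})+\delta_n(x_{n-1}-x_{n-2}),\\
z_n=(1-\gamma_n)Tw_n+\gamma_nF(w_n),\\
x_{n+1}=(1-\beta_n)Tw_n+\beta_nTz_n,
\end{cases}\tag{2}$$
where, for bounded positive sequences $\{\mu_n\}$ and $\{\rho_n\}$,
$$\vartheta_n=\min\Big\{\mu_n,\frac{\tau_n}{\|x_n-x_{n-1}\|}\Big\},\qquad
\delta_n=-\min\Big\{\rho_n,\frac{\tau_n}{\|x_{n-1}-x_{n-2}\|}\Big\}.\tag{3}$$
They proved strong convergence, without a rate, when $\beta_n$ stays in a compact subset of $(0,1)$ and
$$0<\gamma_n<1,\qquad\gamma_n\to0,\qquad \textstyle\sum_n\gamma_n=\infty,\qquad \tau_n/\gamma_n\to0.\tag{4}$$

The second inertial term was motivated by Polyak [5], Liang [6], and an example of Poon and Liang [7] in which ordinary inertia fails to speed up the Douglas–Rachford iteration. The experiments in [4] leave its value unclear. In Table 1 of that paper, constant pairs with the same difference $\mu_n-\rho_n$ agree to within $0.004$ dB, and the best entry has $\rho_n\to0$. We ask how much the second term can gain when every possible choice of coefficients is allowed.

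We study this question for least-squares inner problems, where the following is known. From initial distance one, FISTA guarantees the error $2L/(N+1)^2$ after $N$ gradient evaluations [8]. The optimal value for unrestricted polynomial methods is the Chebyshev value $L/(2(2N+1)^2)$ [9]. For a symmetric iteration matrix with spectrum in $[0,b]$, the best constant one-step inertia has linear rate $1-\sqrt{1-b}$ [10], while Chebyshev acceleration has rate $(1-\sqrt{1-b})/(1+\sqrt{1-b})$ [11].

Related work treats alternated inertia [10], cyclical step sizes [12], the exact rate of Nesterov's standard method beyond quadratics [13], and memory measured by the number of stored vectors [14]. The Chebyshev lower bounds do not depend on the number of inertial terms. We know of no earlier sharp bound that does so while allowing arbitrary coefficients.

Our starting point is that an inertial method remembers the values of the iterated mapping but not its arguments. This forces its error polynomial to vanish to order at least $N/(k+1)$ at the origin. We show that this is the only obstruction that affects the optimal rates, which are summarized in Table 1.

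**Table 1.** Optimal constants on least-squares problems for $c=1/L$, constant $\beta$ and a start at rest. Here $\mathcal E_k(N)$ is the best worst-case inner error, and $q_k(b)$ is the best linear rate for the spectral interval $[0,b]$.

| | $k=1$ | $k=2$ | $k\to\infty$ |
|---|---|---|---|
| $\lim_{N\to\infty}(1+\beta)N^2\mathcal E_k(N)/L$ | $1/6$ | $9/64$ | $1/8$ |
| $\lim_{b\to1}\,-\log q_k(b)/\sqrt{1-b}$ | $\sqrt3$ | $4\sqrt2/3$ | $2$ |

For Nesterov's coefficients, the multiple zero is visible in Kindermann's formula for the error polynomial [15]. Polynomials with such a zero are the *incomplete polynomials* of Lorentz [16]. Their growth estimate (Lemma 6 below) and their connection with Jacobi polynomials go back to Saff and Varga [17] and Kemperman and Lorentz [18]. Our contribution is the reduction of arbitrary inertial rules to this class and the sharp complexity bounds that follow.

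Section 2 collects the polynomial estimates. Section 3 proves the lower bounds and constructs matching coefficients. Section 4 transfers the lower bound to the blur used in [4], and Section 5 concludes.

## 2. Preliminaries

**Definition 1.** For integers $1\le m\le N$, let $\mathcal R_{N,m}$ be the set of real polynomials $r$ of degree at most $N$ that are divisible by $t^m$ and satisfy $r(1)=1$.

Fix an integer $\nu\ge1$. Let $J_n$ and $\tilde J_n$ be the Jacobi polynomials $P_n^{(1/2,\,2\nu-1/2)}(2t-1)$ and $P_n^{(1/2,\,2\nu+1/2)}(2t-1)$, each divided by its value at $t=1$. Put
$$p(t)=t^\nu J_n(t),\qquad \Lambda=2(n+\nu)+1,\qquad B=2\nu(2\nu-1).\tag{5}$$

**Lemma 1** ([19], Theorem 3.3.1 and (4.24.2); [20], (18.9.5) and (18.9.6)). *The polynomial $J_n$ has $n$ simple zeros in $(0,1)$. The function $y(\phi)=\sin\phi\;p(\cos^2\phi)$ satisfies*
$$y''+Qy=0,\qquad Q(\phi)=\Lambda^2-\frac{B}{\cos^2\phi},\qquad y(0)=0,\quad y'(0)=1.\tag{6}$$
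*Moreover, with $a_i=\frac{2i+4\nu+1}{2i+3}$ and $\tilde a_i=\frac{i}{i+2\nu+1}$,*
$$J_{i+1}=(1+a_i)\,t\tilde J_i-a_iJ_i,\qquad \tilde J_i=(1+\tilde a_i)J_i-\tilde a_i\tilde J_{i-1}.\tag{7}$$

The next lemma uses Sonin's classical monotonicity argument.

**Lemma 2.** *The following hold.*

(i) *Every zero of $J_n$ exceeds $B/\Lambda^2$.*

(ii) *Every local maximum of $(1-t)p(t)^2$ in $(0,1)$ is at least $1/(\Lambda^2-B)$.*

(iii) *We have $(1-t)p(t)^2\le1/(\Lambda^2-B/t)$ for $B/\Lambda^2<t\le1$, and $|p|\le\pi/2$ on $[0,1]$.*

**Proof.** For $t=\cos^2\phi$ we have $y^2=(1-t)p(t)^2$. The function $Q$ decreases on $[0,\pi/2)$ and vanishes at the point $\phi_*$ with $\cos^2\phi_*=B/\Lambda^2$.

On $[\phi_*,\pi/2)$ we have $(y^2)''=2y'^2-2Qy^2\ge0$. Since $y^2$ has isolated zeros and tends to $0$ at $\pi/2$, its derivative is negative on this interval. So $y^2$ has neither zeros nor local maxima there. This proves (i).

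On $[0,\phi_*)$, Equation (6) gives
$$\Big(y^2+\frac{y'^2}{Q}\Big)'=-\frac{Q'y'^2}{Q^2}\ge0,\qquad (y'^2+Qy^2)'=Q'y^2\le0 .$$
The first inequality shows that $y^2\ge1/Q(0)$ wherever $y'=0$, which is (ii). The second shows that $y^2\le1/Q$ and $|y'|\le1$ on $[0,\phi_*)$. As $|y|$ decreases afterwards, $|y(\phi)|\le\phi\le\frac\pi2\sin\phi$ on $[0,\pi/2]$. This proves (iii). $\square$

**Lemma 3.** *Take $\nu=m$ and $n=N-m$ in (5). Choose $t_0>\dots>t_n$, one in each of the open intervals into which the zeros of $J_n$ cut $(0,1)$. There are weights $\alpha_i>0$ with sum one such that*
$$\sum_i\alpha_i(1-t_i)r(t_i)^2\ge\min_i\,(1-t_i)p(t_i)^2\qquad\text{for all }r\in\mathcal R_{N,m}.\tag{8}$$
*The points can be chosen so that the right-hand side is at least $1/[(2N+1)^2-2m(2m-1)]$.*

**Proof.** Let $h_i$ be the Lagrange basis polynomials for these points. Both $h_i(1)$ and $J_n(t_i)$ have sign $(-1)^i$, so $\alpha_i:=h_i(1)J_n(t_i)>0$. Interpolating $r(t)/t^m$ and evaluating at $1$, we obtain
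$$\sum_i\alpha_i\,\frac{r(t_i)}{p(t_i)}=1 .$$
The case $r=p$ gives $\sum_i\alpha_i=1$. By the Cauchy–Schwarz inequality, $\sum_i\alpha_i\,r(t_i)^2/p(t_i)^2\ge1$, which implies (8). For the last claim, let $t_i$ maximize $(1-t)p(t)^2$ on its interval and apply Lemma 2(ii). $\square$

**Lemma 4.** *Let $K\subset\mathbb C$ be compact and infinite, and let $E=\inf_{r\in\mathcal R_{N,m}}\max_K|r|^2$. There are finitely many $t_i\in K$ and weights $\alpha_i>0$ with sum one such that $\sum_i\alpha_i|r(t_i)|^2\ge E$ for all $r\in\mathcal R_{N,m}$.*

**Proof.** Since $\max_K|r|$ is a norm, a minimizer exists in the affine space $\mathcal R_{N,m}$. By the optimality condition for a maximum of smooth convex functions, some finite convex combination of the active functions $r\mapsto|r(t)|^2$ is stationary there. This combination is convex, so its minimum is $E$. $\square$

## 3. Main Results

Throughout this section, $k\ge1$, $\beta\in[0,1]$, $s>0$ and $c\in[1/L,2/L)$ are fixed, and
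$$\theta=\frac1{k+1},\qquad m=\lceil\theta N\rceil,\qquad g(u)=(1-\beta)u+\beta u^2 .$$
The function $g$ is an increasing bijection of $[0,1]$, and
$$1-g(u)=(1-u)(1+\beta u).\tag{9}$$

---

**Algorithm 1.** TIFB-BiGM with $k$ free inertial terms

**Initialization:** Take $x_{1-k}=\dots=x_0=x_1$. For $n\ge1$:

**Step 1.** Choose $\vartheta_{n,1},\dots,\vartheta_{n,k}\in\mathbb R$ and set
$$w_n=x_n+\sum_{j=1}^k\vartheta_{n,j}(x_{n-j+1}-x_{n-j}).$$

**Step 2.** Choose $\gamma_n\in[0,1]$ and set
$$z_n=(1-\gamma_n)Tw_n+\gamma_nF(w_n),\qquad x_{n+1}=(1-\beta)Tw_n+\beta Tz_n .$$

---

A *rule* is any way of making these choices. It may depend on $N$, on the iterates, and even on the problem. Thus the safeguard (3), a line search over the coefficients, and any extrapolation within the affine hull of the last $k+1$ iterates are all rules.

**Definition 2.** A *test problem* is a problem (1) in some $\mathbb R^d$, together with a starting point $x_1$, such that
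$$\psi_1(x)=\tfrac12\|Ax-v\|^2,\qquad \psi_2=0,\qquad \|A\|^2\le L,\qquad s<\frac2{L_\omega+\sigma},$$
normalized by $\|x_1-x^*\|\le1$ and $\|F(x^*)-x^*\|\le1$. We put
$$\mathcal E_k(N)=\inf_{\text{rules}}\ \sup_{\text{test problems}}\ \big(\psi_1(x_{N+1})-\psi_1(x^*)\big).$$

For a test problem, $\psi_1(x)-\psi_1(x^*)=\frac12\|A(x-x^*)\|^2$. Let $G=g(I-cA^{\top}A)$. If $z_n=Tw_n$ for all $n$, then $x_{n+1}-x^*=r_n(G)(x_1-x^*)$, where $r_n=1$ for $-k\le n\le0$ and
$$r_n=t\Big(r_{n-1}+\sum_{j=1}^k\vartheta_{n,j}(r_{n-j}-r_{n-j-1})\Big).\tag{10}$$

**Proposition 1.**

(i) *For all real coefficients, $r_N\in\mathcal R_{N,m}$.*

(ii) *Every $r\in\mathcal R_{N,m}$ with $N-m$ zeros in $(0,1)$ equals $r_N$ for suitable coefficients. For $k=2$ they can be chosen with $\vartheta_{n,1}\ge0\ge\vartheta_{n,2}$.*

**Proof.** (i) Induction gives $\deg r_n\le n$ and $r_n(1)=1$. We claim that $r_n$ vanishes at $0$ to order at least $\lceil n/(k+1)\rceil$. This is trivial for $-k\le n\le0$. For $n\ge1$, Equation (10) and the induction hypothesis give order at least
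$$1+\Big\lceil\frac{n-k-1}{k+1}\Big\rceil=\Big\lceil\frac n{k+1}\Big\rceil .$$

(ii) Let $f(t)=\sum_{j=0}^ef_jt^j$ be real, with $e\le k$ and $f(1)=1$. Starting from $r_n$, take $e$ steps without inertia, so that $r_{n+j}=t^jr_n$ for $0\le j\le e$. In the next step use the affine combination $\sum_jf_jr_{n+j}$. This block of $e+1$ steps multiplies $r_n$ by $tf(t)$.

Since $N-m\le km$, we can divide the nonzero roots of $r$ into $m$ groups, possibly empty, of size at most $k$. Use one block for each group, with $f=\prod_i(t-t_i)/(1-t_i)$. The $m$ blocks take $N$ steps and produce $r$.

For a group $\{t_1,t_2\}$, the coefficients in the last step of the block are
$$\frac1{(1-t_1)(1-t_2)}-1>0\qquad\text{and}\qquad-\frac{t_1t_2}{(1-t_1)(1-t_2)}<0 .$$
For a group $\{t_1\}$ they are $t_1/(1-t_1)$ and $0$. $\square$

The next lemma accounts for the viscosity step and the safeguard.

**Lemma 5.**

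(i) *Let finitely many $t_i\in[0,1)$ and weights $\alpha_i>0$ with sum one be given. Put $\lambda_i=(1-g^{-1}(t_i))/c$. There is a test problem with $A^\top A=\operatorname{diag}(\lambda_i)$ on which every rule gives $x_{N+1}-x^*=(\sqrt{\alpha_i}\,r(t_i))_i$ for some $r\in\mathcal R_{N,m}$.*

(ii) *Let $r$ be as in Proposition 1(ii), and let $\varepsilon>0$. There are parameters, independent of the problem, such that*
$$\|x_{N+1}-x^*-r(G)(x_1-x^*)\|\le\varepsilon$$
*on every test problem. For $k=2$ they can be chosen to satisfy (3) and (4).*

**Proof.** (i) Take $A=\operatorname{diag}(\sqrt{\lambda_i})$, $v=0$, $x_1=(\sqrt{\alpha_i})_i$ and $\omega=(c/s)\psi_1$. We have $0<\lambda_i\le1/c\le L$ and $sL_\omega\le1$. So, with a small enough $\sigma$, this is a test problem with $x^*=0$. Here $F=T$, and hence $z_n=Tw_n$ whatever $\gamma_n$ is. Apply Proposition 1(i) to the coefficients that the rule actually chooses.

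(ii) The coefficients of Proposition 1(ii) with $\gamma_n=0$ make the left-hand side zero. Now perturb them by at most $\eta\le1$, and allow $0<\gamma_n\le\eta$ for $n\le N$.

Since $T$ and $F$ are nonexpansive, all points computed in $N$ iterations lie within a distance $C$ of $x^*$, where $C$ is independent of $\eta$ and of the test problem. Each iteration is therefore perturbed by $O(\eta)$, uniformly over test problems, and so is $x_{N+1}$.

For $k=2$, choose the perturbed coefficients as $\mu_n>0$ and $-\rho_n<0$. Take $\tau_n\ge2C\max\{\mu_n,\rho_n\}$ for $n\le N$, so that (3) returns exactly these values. The parameters for $n>N$ can then be chosen to satisfy (4). $\square$

### 3.1. The Optimal Constant

**Theorem 1.**

(i) *For every $N\ge1$ there is a single test problem on which every rule satisfies*
$$\psi_1(x_{N+1})-\psi_1(x^*)\ \ge\ \frac{1}{2(1+\beta)c\,\big[(2N+1)^2-2m(2m-1)\big]}.\tag{11}$$

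(ii) *Suppose that $c=1/L$ or that $(1-\beta)^2\le\beta\theta^3$. Then, as $N\to\infty$,*
$$\mathcal E_k(N)=\frac{(k+1)^2}{k(k+2)}\cdot\frac{1+O(N^{-1}\log N)}{8(1+\beta)cN^2}.\tag{12}$$
*For $k=2$, Equation (12) remains true if only rules satisfying (3) and (4) are allowed.*

For $k=2$, the hypothesis of (ii) covers every $c\in[1/L,2/L)$ once $\beta\ge0.83$.

**Proof.** (i) Apply Lemma 5(i) to the points and weights in the last claim of Lemma 3. By (9), $\lambda_i\ge(1-t_i)/((1+\beta)c)$. Hence
$$\psi_1(x_{N+1})-\psi_1(x^*)=\frac12\sum_i\alpha_i\lambda_ir(t_i)^2\ge\frac1{2(1+\beta)c}\sum_i\alpha_i(1-t_i)r(t_i)^2,$$
and (11) follows.

(ii) The bracket in (11) equals $4(1-\theta^2)N^2+O(N)$, and $1-\theta^2=k(k+2)/(k+1)^2$. This gives the lower bound in (12).

For the upper bound, let $\bar t=\max\{1/2,\,cL-1\}<1$, and let $\ell$ be the least integer with $\bar t^{\,\ell}\le1/(7N)$. Thus $\ell=O(\log N)$. For large $N$, take $\nu=m-\ell\ge1$ and $n=N-m$ in (5), and put
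$$r(t)=t^\ell p(t)=t^mJ_n(t),\qquad Q_0=\Lambda^2-B=4(1-\theta^2)N^2+O(N\log N).\tag{13}$$
By Lemma 5(ii), it is enough to prove that
$$\lambda\,r(t)^2\le\frac1{(1+\beta)cQ_0}\qquad\text{for }\lambda\in[0,L],\quad u=1-c\lambda,\quad t=g(u).\tag{14}$$

*Case 1: $u\ge0$ and $t\ge1/2$.* Since $\nu\le n$, we have $\Lambda^2\ge4B\ge(1+1/t)B$. This implies $\Lambda^2-B/t\ge tQ_0$. Also $t\le u$, so $(1+\beta)t\le1+\beta u$. By (9) and Lemma 2(iii),
$$\lambda r(t)^2=\frac{t^{2\ell}(1-t)p(t)^2}{c(1+\beta u)}\le\frac{t^{2\ell-1}}{c(1+\beta u)Q_0}\le\frac1{(1+\beta)cQ_0}.$$

*Case 2: all other $\lambda$.* Here $|t|\le\bar t$, because $|g(u)|\le|u|$ on $[-1,1]$. We claim that $|p(t)|\le\pi/2$ for large $N$. For $t\ge0$ this is Lemma 2(iii).

A negative $t$ can occur only if $c>1/L$. In that case the hypothesis gives $t\ge-(1-\beta)^2/(4\beta)\ge-\theta^3/4$. The zeros of $J_n$ exceed $t_*:=B/\Lambda^2$, and $t_*\to\theta^2$. Comparing factors, we obtain
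$$|p(t)|\le|p(\theta^3)|\cdot4^{-\nu}\Big(\frac{t_*+\theta^3/4}{t_*-\theta^3}\Big)^n .$$
Since $n/\nu\to k$, the $\nu$-th root of the factor multiplying $|p(\theta^3)|$ tends to
$$\frac14\Big(1+\frac5{4k}\Big)^k<\frac{e^{5/4}}4<1 .$$
This proves the claim. Consequently $\lambda r(t)^2\le L\pi^2/(196N^2)\le L/(16N^2)$. As $Q_0\le4N^2$ and $(1+\beta)cL\le4$, inequality (14) follows. $\square$

For two-step inertia, the asymptotically optimal coefficients can be written down without computing any roots.

**Proposition 2.** *Let $k=2$ and $N=3m$, and let $a_i,\tilde a_i$ be as in Lemma 1 with $\nu=m-\ell\ge1$. For $0\le j<m$ and $i=2j$, put*
$$(\vartheta_{n,1},\,-\vartheta_{n,2})=\begin{cases}
(\tilde a_i,\ 0),&n=3j+1,\\
\big((1+a_i)(1+\tilde a_{i+1})-1,\ \ \tilde a_i\tilde a_{i+1}\big),&n=3j+2,\\
(a_{i+1},\ a_ia_{i+1}),&n=3j+3.
\end{cases}$$
*Then $r_N$ is the polynomial $r$ in (13).*

**Proof.** Substituting the relations (7) into each other gives
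$$\begin{aligned}
\tilde J_{i+1}&=(1+\tilde a_{i+1})\big[(1+a_i)t\tilde J_i-a_iJ_i\big]-\tilde a_{i+1}\big[(1+\tilde a_i)J_i-\tilde a_i\tilde J_{i-1}\big],\\
J_{i+2}&=(1+a_{i+1})t\tilde J_{i+1}-a_{i+1}\big[(1+a_i)t\tilde J_i-a_iJ_i\big].
\end{aligned}$$
Compare (10) with the second relation in (7) and with these two identities, in that order. By induction,
$$r_{3j}=t^jJ_{2j},\qquad r_{3j+1}=t^{j+1}\tilde J_{2j},\qquad r_{3j+2}=t^{j+1}\tilde J_{2j+1}.$$
The induction starts because $J_0=1$ and $\tilde a_0=0$. Hence $r_{3m}=t^mJ_{2m}$. $\square$

A weaker barrier survives when the averaging weight varies.

**Corollary 1.** *Let $c=1/L$, and let the rule also choose a weight $\beta_n\in[0,1]$ in each iteration. For every $N$ there is a test problem on which every such rule satisfies*
$$\psi_1(x_{N+1})-\psi_1(x^*)\ge\frac{L}{2\,[(4N+1)^2-2m(2m-1)]}.$$

**Proof.** When $F=T$, the error is a polynomial in $I-A^\top A/L$ applied to $x_1-x^*$. It obeys (10) with the leading factor $t$ replaced by $t(1-\beta_n+\beta_nt)$. The proof of Proposition 1(i) places it in $\mathcal R_{2N,m}$. Now use Lemma 3 with $2N$ in place of $N$, and the problem from the proof of Lemma 5(i) with $\lambda_i=L(1-t_i)$. $\square$

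For $k=2$, this bound is asymptotically $36/35$ times the Chebyshev value for the same $2N$ gradient evaluations.

### 3.2. The Optimal Linear Rate

For $0<b<1$, define
$$q_k(b)=\frac{1-\xi}{1+\xi}\Big(\frac{1+\theta\xi}{1-\theta\xi}\Big)^{\theta},\qquad \xi=\sqrt{\frac{1-b}{1-\theta^2b}}.$$
The following is a rescaled form of the growth estimate for incomplete polynomials [17,18]. We prove it in the form needed here.

**Lemma 6.** *Every $r\in\mathcal R_{N,m}$ satisfies $\max_{[0,b]}|r|\ge q_k(b)^N$. There are polynomials $r^{(N)}\in\mathcal R_{N,m}$, each with $N-m$ zeros in $(0,b)$, such that $\max_{[0,b]}|r^{(N)}|^{1/N}\to q_k(b)$.*

**Proof.** The function $\chi(t)=\sqrt{(t-b)/(t-\theta^2b)}$ maps the complement of $[\theta^2b,b]$ in the Riemann sphere conformally onto the right half-plane. It satisfies $\chi(\infty)=1$, $\chi(0)=1/\theta$ and $\chi(1)=\xi$. Therefore
$$r(t)\Big(\frac{1-\chi(t)}{1+\chi(t)}\Big)^N\Big(\frac{1+\theta\chi(t)}{1-\theta\chi(t)}\Big)^m$$
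has removable singularities at $0$ and $\infty$, and its boundary modulus is $|r|$. The maximum principle at $t=1$, together with $m\ge\theta N$, gives the first claim.

Take $\nu=m$ and $n=N-m$ in (5), and set $r^{(N)}(t)=p(t/b)/p(1/b)$. By Lemma 2(iii), $\max_{[0,b]}|r^{(N)}|\le\pi/(2p(1/b))$. It remains to bound $p(1/b)$ from below.

For $\tau>0$, let $Y(\tau)=\sinh\tau\;p(\cosh^2\tau)$ and $h=Y'/(NY)$. Equation (6) at $\phi=\mathrm i\tau$ gives
$$h^2+\frac{h'}N=\frac{\Lambda^2-B/\cosh^2\tau}{N^2}.$$
Up to a constant, $\log Y$ is the sum of $\log\sinh\tau$ and $N$ terms $\log(\cosh^2\tau-t_i)$ with $t_i\in[0,1)$. So, for fixed $\tau$, $h$ is positive and $h'$ is bounded in $N$. Hence $h\to2\sqrt{1-\theta^2/\cosh^2\tau}$. In the variable $x=\cosh^2\tau>1$ this reads
$$0<\frac{p'(x)}{Np(x)}\longrightarrow\frac1x\sqrt{\frac{x-\theta^2}{x-1}} .$$
Since $p(1)=1$, Fatou's lemma and the substitution $\eta^2=(x-1)/(x-\theta^2)$ yield
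$$\liminf_{N\to\infty}\frac{\log p(1/b)}N\ge\int_0^\xi\Big(\frac2{1-\eta^2}-\frac{2\theta^2}{1-\theta^2\eta^2}\Big)d\eta=-\log q_k(b).$$
Together with the first claim, this proves the second. $\square$

Fix $\kappa>1$. Consider the test problems in which $x_1-x^*$ is a combination of eigenvectors of $A^\top A$ with eigenvalues in $[L/\kappa,L]$. They include normalized minimum-norm problems started at zero whose nonzero eigenvalues lie in this interval. Let $\mathcal D_k(N)$ be the infimum over rules of the supremum of $\|x_{N+1}-x^*\|$ over these problems.

**Theorem 2.** *Let $c=1/L$ and $b=g(1-1/\kappa)$. For every $N$ there is a single such problem on which every rule satisfies $\|x_{N+1}-x^*\|\ge q_k(b)^N$. Moreover,*
$$\lim_{N\to\infty}\mathcal D_k(N)^{1/N}=q_k(b).$$
*For $k=2$, the limit is unchanged if only rules satisfying (3) and (4) are allowed.*

**Proof.** The map $\lambda\mapsto g(1-\lambda/L)$ is a bijection from $[L/\kappa,L]$ onto $[0,b]$. For the lower bound, apply Lemma 4 with $K=[0,b]$, where $E\ge q_k(b)^{2N}$ by Lemma 6, and then apply Lemma 5(i). For the upper bound, apply Lemma 5(ii) to $r^{(N)}$ and let $\varepsilon\to0$. $\square$

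As $b\to1$, we have $-\log q_k(b)\sim2\sqrt{(1-\theta^2)(1-b)}$. This gives the second row of Table 1. The corresponding entry for the best constant one-step inertia is $1$.

### 3.3. The Douglas–Rachford Example

For subspaces $U,V$ of a Euclidean space, let $S=P_UP_V+P_{U^\perp}P_{V^\perp}$. This operator is an orthogonal direct sum of an identity block, a zero block, and planar blocks [21]. With a suitable orientation, a planar block is multiplication by $e^{\mathrm i\phi}\cos\phi$, where $\phi$ is a nonzero principal angle between $U$ and $V$. Two lines at angle $\phi$ produce exactly this block.

Fix $\phi_0\in(0,\pi/2)$. We consider $x_{n+1}=Sw_n$, with the initialization and Step 1 of Algorithm 1. The worst case is taken over all pairs whose nonzero principal angles are at least $\phi_0$, and all $x_1$ with $\operatorname{dist}(x_1,\operatorname{Fix}S)\le1$.

**Theorem 3.** *Let $b=\cos^2\phi_0$. For all $k$ and $N$ there is a single instance on which every rule satisfies*
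$$\operatorname{dist}(x_{N+1},\operatorname{Fix}S)\ge q_k(b)^{N/2}.$$
*For $k\in\{1,2\}$, real coefficients depending only on $N$ and $\phi_0$ achieve the worst-case distance $q_k(b)^{N/2+o(N)}$. For $k=2$ they satisfy $\vartheta_{n,1}=-\vartheta_{n,2}\ge0$.*

**Proof.** We have $x_{N+1}=r_N(S)x_1$. Let $K=\{e^{\mathrm i\phi}\cos\phi:\phi_0\le\phi\le\pi/2\}$. For $t=e^{\mathrm i\phi}\cos\phi$ and $u=\cos^2\phi$,
$$t\bar t=u,\qquad t+\bar t=2u,\qquad t^2=u(2t-1),\qquad|2t-1|=1 .$$
For each complex root $z$ of $r\in\mathcal R_{N,m}$, the product $(t-z)(\bar t-z)=u(1-2z)+z^2$ is affine in $u$. Thus $|r(t)|^2$, as a polynomial in $u$, belongs to $\mathcal R_{N,m}$. Lemma 6 gives $\max_K|r|^2\ge q_k(b)^N$.

Take the points and weights of Lemma 4. Form the direct sum of the corresponding pairs of lines, and let the $i$-th component of $x_1$ have norm $\sqrt{\alpha_i}$. This proves the lower bound.

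For the upper bound, let $M=\lfloor N/2\rfloor$ and $m'=\lceil\theta M\rceil$. Let $u_1,\dots,u_{M-m'}$ be the nonzero roots of $r^{(M)}$, and put
$$r(t)=t^{2m'}\prod_if_i(t),\qquad f_i(t)=\frac{t^2-2u_it+u_i}{1-u_i}.$$
On $K$ we have $f_i(t)=(2t-1)(u-u_i)/(1-u_i)$, so $|r(t)|=|r^{(M)}(u)|$. By Lemma 6, it suffices to generate $r$ in $2M$ steps. If $N$ is odd, we add one step without inertia.

For $k=2$, a three-step block from the proof of Proposition 1 produces the factor $tf_i$. The coefficients in its last step are $u_i/(1-u_i)$ and $-u_i/(1-u_i)$.

For $k=1$, choose $a\in(0,1)$ with $a\ne f_i(0)$. Put $e(t)=a+(1-a)t$ and $\alpha=f_i(0)/a\ne1$. Then
$$f_i=\alpha e+(1-\alpha)t\tilde e$$
for an affine polynomial $\tilde e$ with $\tilde e(1)=1$. In the sequence $1,\ t,\ te,\ t^2\tilde e,\ t^2f_i$, each term from the third on is $t$ times an affine combination of the previous two. So four steps produce the factor $t^2f_i$.

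Since $M-m'\le km'$, in both cases the blocks use at most $2m'$ factors $t$. Steps without inertia supply the rest. $\square$

For small $\phi_0$, the optimal decay exponent per step is asymptotic to $\frac{\sqrt3}2\phi_0$ for $k=1$ and to $\frac{2\sqrt2}3\phi_0$ for $k=2$. Without inertia it is asymptotic to $\phi_0^2/2$. So one inertial term does accelerate this example, provided that its coefficient may vary and leave $[0,1)$.

## 4. Application to Image Recovery

The lower bound already occurs for the blur used in [4], even with an $\ell_1$ penalty. Let $A$ be periodic convolution of $d\times d$ images with the normalized $9\times9$ Gaussian kernel of standard deviation $4$. Then $L=1$ and $A^\top\mathbf 1=\mathbf 1$. For $\zeta\ge0$ and an image $x^*$ with positive entries, put
$$v=Ax^*+\zeta\mathbf 1,\qquad \Psi(x)=\tfrac12\|Ax-v\|^2+\zeta\|x\|_1 .$$

**Corollary 2.** *Run Algorithm 1 on $\Psi$ with $c=1$ and $\gamma_n=0$. Fix $N$, $\varepsilon>0$ and $C>0$. For all large $d$ and every positive image $x^*$, there is $x_1\ne x^*$ such that every rule with $|\vartheta_{n,j}|\le C$ satisfies*
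$$\Psi(x_{N+1})-\min\Psi\ge\frac{(1-\varepsilon)\|x_1-x^*\|^2}{2(1+\beta)\,[(2N+1)^2-2m(2m-1)]}.$$

**Proof.** Near $x^*$ the penalty is linear, and soft thresholding subtracts $\zeta\mathbf 1$. Hence, in a neighborhood of $x^*$,
$$\Psi(x)-\Psi(x^*)=\tfrac12\|A(x-x^*)\|^2,\qquad Tx-x^*=(I-A^\top A)(x-x^*).$$
In particular, $x^*$ minimizes $\Psi$. Since the coefficients are bounded, all points computed in $N$ iterations stay in this neighborhood when $\|x_1-x^*\|$ is small enough.

The eigenvalues of $A^\top A$ include the numbers $H(2\pi j/d)^2/H(0)^2$, where
$$H(\phi)=1+2\sum_{l=1}^4e^{-l^2/32}\cos l\phi .$$
Since $H(\pi/3)=1+e^{-1/32}-e^{-1/8}-2e^{-9/32}-e^{-1/2}<0$, these numbers become dense in $[0,1]$ as $d\to\infty$.

For large $d$ we can therefore choose eigenvalues $\lambda_i$ such that the points $t_i=g(1-\lambda_i)$ are admissible in Lemma 3 and make the right-hand side of (8) at least $(1-\varepsilon)/[(2N+1)^2-2m(2m-1)]$. Let $e_i$ be corresponding unit eigenvectors, and let $x_1-x^*$ be a small multiple of $\sum_i\sqrt{\alpha_i}\,e_i$. The computation in Theorem 1(i) completes the proof. $\square$

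The experiments in [4] use $c=1/L$ and $\beta_n\to0.99$. For the constant weight $\beta=0.99$, Theorem 1 compares optimally tuned two-step inertia with Chebyshev acceleration at the same number of gradient evaluations. The ratio of their worst-case least-squares errors tends to $9/(2(1+\beta)cL)$. This is about $2.26$ at $c=1/L$, and it falls to about $1.13$ as $c$ approaches $2/L$.

## 5. Conclusions

On least-squares inner problems with step size $1/L$, a constant averaging weight and a start at rest, we have found the optimal leading constant and the optimal linear rate for every number of inertial terms. A second term improves the constant by the factor $32/27$. All further terms together can add only the factor $9/8$. The signs $\vartheta_n\ge0\ge\delta_n$ imposed in [4] cost nothing in either limit.

Several questions remain open. Our worst case includes the choice of $\omega$, so a particular outer objective might allow faster convergence. The optimal coefficients depend on $N$ and can be large, and we have not studied their sensitivity to rounding. We do not know whether Corollary 1 is sharp, and we have not determined the optimal constants for variable step sizes or nonsmooth inner problems.
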